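\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\title{\bf The price of oracle efficiency in empirical Bayes post-selection inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior can shorten selection-adjusted confidence sets on average without disturbing their exact coverage, but it can lengthen them on the data at hand. We ask how much of this risk is necessary. For $k$ independent Gaussian observations of known variance that pass a two-sided threshold, none is. We construct confidence sets with exact selective coverage whose total length is smaller than that of the equal-tailed selective intervals in every sample, once $k$ exceeds a constant depending only on the confidence level. Under every prior, their expected average length converges to that of the Bayes oracle. The sets use a random ordering of the data and may be disconnected. The finite-sample guarantees extend to two-sided Benjamini--Hochberg and top-$k$ selection. We also find the exact price of oracle efficiency relative to an arbitrary spending function with finite expected length, allowing randomized sets. If the total length may exceed that of this baseline by at most $e^{-\rho k}$ in any sample, then asymptotically the whole oracle gain is attainable when $\rho<K$, and none of it when $\rho>K$. Here $K$ is the Kullback--Leibler divergence from the marginal of the selected data to the set of densities under which the baseline is optimal.
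\end{abstract}

\section{Introduction}

This paper shows that the full benefit of empirical Bayes in post-selection inference can be had without any risk of reporting more total length. We observe independent $y_i\sim N(\theta_i,1)$, keep those with $|y_i|>t$, and want for each retained $\theta_i$ a confidence set whose coverage given selection is exactly $1-\alpha$ at every parameter value.

The usual solutions treat each selected observation alone \citep{zhong,wfb,fithian,reid}. \citet{woody} observed that this wastes information when the signals resemble one another. Building on \citet{pratt} and \citet{yuhoff}, they derived the selective sets of least expected length under a prior, called saFAB sets, and proposed estimating the prior nonparametrically. They proved that under joint selection the estimated test of each fixed parameter value is consistent for the optimal one, and they found savings of about ten per cent in examples. The savings come from a trade. In their toy example the sets are longer than the usual intervals whenever $|y|$ exceeds about $3.6$. Nothing in their method prevents the losses from outweighing the gains in a given study.

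Related work does not remove this risk. Without selection, \citet{cortinovis} show that a Gaussian prior gives sets of unbounded length, while heavy-tailed priors keep the length bounded. \citet{hofftokdar} obtain short empirical Bayes intervals for a selected group by accepting approximate coverage. The intervals of \citet{armstrong}, \citet{kimsen} and \citet{xie} control coverage on average over the parameters. Uniform improvements in the tradition of \citet{stein}, such as that of \citet{tseng}, concern a joint region for the whole mean vector.

One would like a single procedure that (i) has exact selective coverage for every signal; (ii) is never longer in total than the procedure it replaces, whatever the data; and (iii) is asymptotically as short as an oracle who knows the prior, whatever the prior. We prove three results about these demands.

Theorem~\ref{thm:small} shows that, for any baseline spending function in any continuous one-parameter model, (ii) need only be relaxed by an arbitrarily small total length $\varepsilon$. It compares our sets, sample by sample, with the best spending function chosen in hindsight. Theorem~\ref{thm:free} shows that in the Gaussian model with a two-sided threshold no relaxation is needed for a class of baselines that includes the equal-tailed intervals. Theorem~\ref{thm:price} identifies, in the same model and for any baseline with finite expected length, the exact exponential rate at which $\varepsilon$ may vanish when randomized sets are allowed. At that rate the attainable gain drops from everything to nothing.

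Our method treats length already saved as capital and stakes a fraction of it on each new confidence set. Proportional betting is due to \citet{kelly}. Competing with the best expert while losing almost nothing to a designated one is a known theme in online learning \citep{evendar,kapralov}, and we borrow from it. A Stein effect supplies the initial capital. Theorem~\ref{thm:price} uses the duality between optimal growth and reverse information projection that underlies e-values \citep{grunwald,larsson}; we prove the version we need. To our knowledge, no earlier procedure has been shown to satisfy (i)--(iii) together.

\section{Selection-adjusted confidence sets}
\label{sec:setup}

\subsection{Spending functions}

Fix $\alpha\in(0,1)$ and $t\ge0$. Let $S=\{y:|y|>t\}$, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$. Given the selection, the $k$ selected observations $y=(y_1,\dots,y_k)$ are independent with densities $f(\cdot;\theta_i)$, where
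\[
f(x;\theta)=\phi(x-\theta)\mathbf 1(x\in S)/P(\theta),\qquad P(\theta)=\Phi(\theta-t)+\Phi(-\theta-t).
\]
We work in this conditional model until \S\ref{sec:bh}. Write $F(x;\theta)$ for the distribution function. A \emph{spending function} is a Borel map $w:\R\to[0,1]$, and it defines the set
\begin{equation}\label{eq:set}
C_w(x)=\{\theta:\alpha w(\theta)<F(x;\theta)<1-\alpha+\alpha w(\theta)\}.
\end{equation}
The choice $w\equiv1/2$ gives the equal-tailed interval. The length $|C|$ of a set is its Lebesgue measure.

A \emph{procedure} reports jointly measurable sets $C_1,\dots,C_k$, which may depend on all of $y$ and on independent randomization. It is \emph{valid} if $\pr_\theta(\theta_i\in C_i)=1-\alpha$ for every $i$ and every $\theta\in\R^k$. Since $F(y_i;\theta_i)$ is uniform, the sets $C_{w_i}(y_i)$ are valid whenever $w_i$ is chosen without using $y_i$ \citep{yuhoff}.

We call a valid procedure for one observation a \emph{rule}. It is described by the probability $a(\theta,x)$ of including $\theta$ on seeing $x$, which satisfies $\int a(\theta,x)f(x;\theta)\dee x=1-\alpha$. Its length is $L_a(x)=\int a(\theta,x)\dee\theta$.

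\subsection{Three benchmarks}

The first benchmark is the \emph{baseline}: a spending function $w_0$ whose sets $C_0(x)$ have finite length $L_0(x)$. The \emph{saving} of a procedure is
\[
\Delta(y)=\sum_{i=1}^kL_0(y_i)-E\Big(\sum_{i=1}^k|C_i|\Bigm|y\Big),
\]
where the expectation is over the randomization alone. The procedure has \emph{premium} at most $\varepsilon$ if $\Delta(y)\ge-\varepsilon$ for every $y\in S^k$.

The second is the \emph{oracle}. For a density $q$ on $S$, let $L^\star(q)=\inf_a\int qL_a$, the infimum being over rules. If the signals are drawn independently from a prior $\pi$, the selected observations are independent with a common density $m$, the \emph{selected marginal}. Under joint selection $m\propto\int f(\cdot;\theta)P(\theta)\pi(\mathrm d\theta)$, and under conditional selection $m=\int f(\cdot;\theta)\pi(\mathrm d\theta)$ \citep{yekutieli,woody}. Both are mixtures of the densities $f(\cdot;\theta)$, which is all that we use.

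The third is the \emph{best spending function in hindsight}. For $w\in[0,1]$, define
\begin{equation}\label{eq:hindsight}
\hat H(w;\theta)=\frac1k\sum_{j=1}^k\mathbf 1\{\alpha w<F(y_j;\theta)<1-\alpha+\alpha w\},
\qquad \hat L(y)=\int\min_w\hat H(w;\theta)\dee\theta .
\end{equation}
Thus $\hat L(y)$ is the least average length obtainable by tuning one spending function on the very data to which it is applied. Such tuning forfeits the coverage guarantee.

\begin{lemma}\label{lem:oracle}
Let $y_1,\dots,y_k$ be independent with density $q$ on $S$. Every valid procedure has $E|C_i|\ge L^\star(q)$ for each $i$. If $q$ is a selected marginal, then $E\hat L(y)\le L^\star(q)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

To match the oracle, it is therefore enough to match $\hat L(y)$.

\section{Nonparametric empirical Bayes procedure}

\subsection{Constructing the spending functions}
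\label{sec:algorithm}

The procedure takes a premium $\varepsilon\in(0,1]$ and a radius $R\ge1$. It does not estimate the prior. Put $\Lambda=\log(3Rk/\varepsilon)$ and $\kappa=(\Lambda/k)^{1/2}$. If $\kappa>1/2$, report the baseline. Otherwise relabel the observations in a uniformly random order, set $B_0=\varepsilon$, and do the following for $i=1,\dots,k$.

\begin{enumerate}
\item Let $\hat H_i^-$ be the proportion in \eqref{eq:hindsight} computed from $y_1,\dots,y_{i-1}$, with $\hat H_1^-=0$. Let $\hat w_i(\theta)$ be its smallest minimizer in $w$, and put
\[
\hat g_i(\theta)=\hat H_i^-\{w_0(\theta);\theta\}-\hat H_i^-\{\hat w_i(\theta);\theta\}.
\]
\item Cut $[-R,R]$ into $\lceil 2R/(\kappa B_{i-1})\rceil$ equal cells. Let $E_i$ be the first cell on which $\hat g_i$ has the largest integral.
\item Let $w_i=\hat w_i$ on $E_i$ and $w_i=w_0$ elsewhere. Report $C_i=C_{w_i}(y_i)$.
\item Set $B_i=B_{i-1}+L_0(y_i)-|C_i|$.
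\end{enumerate}

The minimizer in step 1 exists and is Borel in $\theta$, since the objective is a lower semicontinuous step function with finitely many Borel breakpoints. The capital $B_i$ is the premium plus the length saved so far. While it is small, the procedure departs from the baseline only on a short range of parameter values. Once it is large, the procedure uses the estimated spending function on all of $[-R,R]$.

\begin{theorem}\label{thm:small}
Let $F(\cdot;\theta)$, $\theta\in\R$, be any jointly Borel family of continuous distribution functions, and let $w_0$ be any baseline. For independent observations the procedure above is valid. For every $y$ and every ordering,
\[
\sum_i|C_i|<\sum_iL_0(y_i)+\varepsilon .
\]
Moreover, for a universal constant $C$ and every $y$,
\[
E\Big(\frac1k\sum_i|C_i|\Bigm|y\Big)\le\hat L(y)+CR\Big\{\frac{\log(3Rk/\varepsilon)}{k}\Big\}^{1/2}+\frac1k\sum_i\big|C_0(y_i)\setminus[-R,R]\big|.
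\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The premium is shared by all $k$ sets, and it enters only through its logarithm. In the model of \S\ref{sec:setup}, suppose that $\log(1/\varepsilon)=o(k)$ and let $R\to\infty$ slowly enough. By Lemma~\ref{lem:oracle} and dominated convergence, the expected average length then tends to $L^\star(m)$ for every selected marginal with $\int mL_0<\infty$.

\subsection{Main result: oracle efficiency with no premium}

From now on we use the Gaussian model of \S\ref{sec:setup}. Put $\gamma_0(\theta)=\alpha\{w_0(\theta)-1/2\}/\phi(z)$.

\begin{condition}\label{cond}
The function $w_0$ is continuous with values in $(0,1)$, and is continuously differentiable for large $|\theta|$. As $|\theta|\to\infty$,
\[
\gamma_0(\theta)=O(1/|\theta|),\qquad \gamma_0'(\theta)=o(1/|\theta|),\qquad \limsup\theta\gamma_0(\theta)<1 .
\]
\end{condition}

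The equal-tailed intervals satisfy this with $\gamma_0=0$. On any bounded range of $\theta$, the condition asks only for continuity and for values in $(0,1)$. As a heuristic guide, which the proofs do not use, a prior with tails $|\theta|^{-\beta}$ has $\gamma_0\approx\beta/\theta$. The last requirement then says that the baseline treats strong signals as an improper prior would. \citet{brown} established a related link between prior tails and admissibility in point estimation.

\begin{theorem}\label{thm:free}
Let $t\ge0$ and let $w_0$ satisfy Condition~\ref{cond}. There are constants $k_0,C,D,r_0$ and, for each $k\ge k_0$, a valid procedure, randomized only through the ordering of the data, with the following properties.
\begin{enumerate}
\item[(a)] For every $y\in S^k$ and every ordering, $\sum_i|C_i|<\sum_iL_0(y_i)$.
\item[(b)] For every $y\in S^k$, with $\nu(y)$ the proportion of the $|y_i|$ that exceed $k^{1/4}$,
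\[
E\Big(\frac1k\sum_i|C_i|\Bigm|y\Big)\le\hat L(y)+C(k^{1/4}+D)\Big\{\frac{\log(r_0k)}{k}\Big\}^{1/2}+CD\nu(y).
\]
\item[(c)] For every prior, under joint or conditional selection, the expected average length tends to the oracle length $L^\star(m)$ as $k\to\infty$.
\end{enumerate}
For the equal-tailed baseline, $k_0$ and $C$ depend only on $\alpha$, while $D\le C(1+t)$ and $\log r_0\le C(1+t)^2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Part (c) needs no moment, support or smoothness assumption on the prior. By Lemma~\ref{lem:oracle}, no valid procedure has a smaller limit, even one that knows the prior and ignores (a).

In the construction, each of the first $k_0$ observations uses a rule that is slightly shorter than the baseline over the range occupied by the other $k_0-1$. At most one observation can fall outside its range, and its loss is covered by the gains of the rest. The resulting saving is tiny, but it is positive in every sample. It pays the premium for Theorem~\ref{thm:small}, which compounds it into the whole oracle gain.

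\subsection{The exact price for an arbitrary baseline}

Some restriction on the baseline is needed in Theorem~\ref{thm:free}. Suppose that the baseline is the saFAB rule for a proper prior, with selected marginal $m_0$. Lemma~\ref{lem:oracle} gives $E\Delta\le0$ under $m_0$, so a procedure with no premium has $\Delta=0$ almost everywhere. An analyst who wants protection against a misspecified prior must therefore pay something. The next theorem says how much.

Let $\mathcal Q$ be the set of probability densities $q$ on $S$ under which the baseline is optimal, meaning that $\int qL_0=L^\star(q)$. These densities need not be selected marginals. Define
\[
K(m)=\inf_{q\in\mathcal Q}\int m\log\frac mq,\qquad \inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:price}
Fix $t\ge0$, any baseline $w_0$, and a selected marginal $m$ with $\int mL_0<\infty$. Let $y_1,y_2,\dots$ be independent with density $m$, and let $0<\rho<\infty$.
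\begin{enumerate}
\item[(a)] If $\rho<K(m)$, there are valid randomized procedures with premium at most $e^{-\rho k}$ whose expected average length tends to the oracle length $L^\star(m)$.
\item[(b)] If $\rho>K(m)$, then for all valid procedures with premium at most $e^{-\rho k}$, the total saving $\Delta$ tends to zero in probability, and the expected average length tends to the baseline length $\int mL_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

There is thus no range of exponents that buys only part of the gain. For a saFAB baseline, $K(m)\le\int m\log(m/m_0)$. Under Condition~\ref{cond}, Theorem~\ref{thm:free}(a) and Lemma~\ref{lem:oracle} show that $\mathcal Q$ is empty, so $K(m)=\infty$. The premium in Theorem~\ref{thm:price} bounds the length averaged over the randomization, whereas the bounds against the baseline in Theorems~\ref{thm:small} and~\ref{thm:free} hold for every outcome of it.

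\section{Data-dependent thresholding}
\label{sec:bh}

Return to the full sample of $n$ independent $N(\theta_i,1)$ observations, and ignore ties. We say that selection is by \emph{thresholding} if, for each nonempty index set $I$, there is a Borel function $t_I(y_{I^c})\in[0,\infty]$ such that $I$ is the selected set exactly when $|y_i|>t_I(y_{I^c})$ for all $i\in I$.

A fixed threshold has this form. So does selection of the $k$ largest $|y_i|$, with $t_I=\max_{j\notin I}|y_j|$ when $|I|=k$. So does the procedure of \citet{bh} at level $q^\star$ with two-sided $p$-values. There $t_I=\Phi^{-1}\{1-q^\star|I|/(2n)\}$ if, for every $j$, the $j$th smallest $p$-value outside $I$ exceeds $q^\star(|I|+j)/n$, and $t_I=\infty$ otherwise; compare \citet{reid}. This threshold differs from the largest unselected $|y_j|$, which \citet{woody} use in their simulation.

\begin{corollary}\label{cor}
After thresholding, apply Theorem~\ref{thm:free} with the equal-tailed baseline, $k=|I|$ and $t=t_I$, reporting the baseline if $k<k_0$. Then $\pr_\theta(\theta_i\in C_i\mid i\in I)=1-\alpha$ for every $\theta\in\R^n$ and every $i$ that can be selected. The total length never exceeds that of the equal-tailed intervals, and is strictly smaller whenever $k\ge k_0$.

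For Benjamini--Hochberg selection at a fixed level, the average length, averaged over the ordering, is at most $\hat L(y_I)+o(1)$ along any sequence of data sets with $n\to\infty$, $k/(\log n)^3\to\infty$ and $k^{-1}\sum_{i\in I}y_i^2=O(\log n)$.
\end{corollary}

\begin{proof}
Given $I$ and $y_{I^c}$, the selected observations follow the model of \S\ref{sec:setup} with $t=t_I$. The construction in Appendix~\ref{app:free} is Borel in $t$, so the first claims follow from Theorem~\ref{thm:free}. For the last, $t^2\le2\log(n/q^\star)$, and Markov's inequality gives $\nu=O(k^{-1/2}\log n)$. Both error terms in Theorem~\ref{thm:free}(b) then tend to zero.
\end{proof}

The corollary covers very sparse problems, since the number of discoveries need only be polylogarithmic in the number of tests.

\section{Discussion}

For Gaussian means selected by a two-sided threshold, exact coverage, a guarantee on total length in every sample, and oracle efficiency are compatible. For a general baseline, the exponential rate of the necessary premium is a Kullback--Leibler divergence.

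The results have limits. The guarantee concerns total length, so individual sets can be longer than the baseline. Our sets, like saFAB sets, can be disconnected, and the guarantee does not pass to their convex hulls. We have not optimized the constants or studied the method numerically, and we do not claim that the rate in Theorem~\ref{thm:free}(b) is sharp.

Three questions remain. The first is whether the same guarantees hold for intervals, measured against the best interval-valued oracle. The second is exactly which baselines with empty $\mathcal Q$ allow a premium of zero. The third concerns selection events such as those of the lasso, which are not product sets. There the length saved on one coefficient can depend on the statistic used for the next, and our accounting no longer preserves coverage.

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}
\label{app:oracle}

Let $a_i(\theta,y)=\pr(\theta\in C_i\mid y)$ for scalar $\theta$. By validity, the bounded function
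\[
y_{-i}\mapsto\int a_i(\theta,y)f(y_i;\theta)\dee y_i-(1-\alpha)
\]
has mean zero under every value of the other parameters. The truncated normals form a complete exponential family, so this function vanishes almost everywhere. By Fubini's theorem, for almost every $y_{-i}$, the section of $a_i$ satisfies the coverage equation for almost every $\theta$. Redefining it on the remaining $\theta$ gives a rule of the same length. Hence $E(|C_i|\mid y_{-i})\ge L^\star(q)$ almost surely.

Now let $q$ be a selected marginal and put $H=E\hat H$. We follow the argument of \citet{pratt}. On $S$, the ratio $q(x)/f(x;\theta)$ is a mixture of exponentials in $x$, and so extends to a function on $\R$ that is constant or strictly convex. In the second case its level sets have at most two points, so some sublevel set is an interval of probability exactly $1-\alpha$ under $f(\cdot;\theta)$. In either case, the Neyman--Pearson lemma shows that an interval of this probability minimizes $\int a(\theta,x)q(x)\dee x$ subject to the coverage equation. Such an interval agrees almost everywhere on $S$ with $\{x:\alpha w<F(x;\theta)<1-\alpha+\alpha w\}$ for some $w$. Therefore
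\[
L^\star(q)\ge\int\inf_wH(w;\theta)\dee\theta\ge E\hat L(y).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:small}}
\label{app:small}

Fix $y$. All expectations in this appendix are over the ordering. Put
\[
g(\theta)=\hat H\{w_0(\theta);\theta\}-\min_w\hat H(w;\theta),\qquad \mu=\frac1{2R}\int_{-R}^Rg\in[0,1].
\]
The average baseline length is $\hat L(y)+\int g$, and the integral of $g$ outside $[-R,R]$ is at most the last term in the theorem. For the second inequality of the theorem it therefore suffices to show that
\begin{equation}\label{eq:goal}
2R\mu k-\sum_iEX_i\le CR(\Lambda k)^{1/2},\qquad X_i=L_0(y_i)-|C_i|.
\end{equation}
If $\kappa>1/2$, then $X_i=0$ and all the claims hold with $C=4$. Assume $\kappa\le1/2$.

Given the ordering, $w_i$ depends only on $y_1,\dots,y_{i-1}$, so the procedure is valid. The sets $C_i$ and $C_0(y_i)$ agree outside $E_i$, so $|X_i|\le|E_i|\le\kappa B_{i-1}$. Hence $B_i\ge B_{i-1}/2>0$, and $B_k>0$ is the first inequality of the theorem.

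\emph{Estimation error.} Let $\hat H_i^+$ be the proportion in \eqref{eq:hindsight} computed from $y_i,\dots,y_k$, and put
\[
\delta_i=\sup_{w,\theta}|\hat H_i^--\hat H|+\sup_{w,\theta}|\hat H_i^+-\hat H|.
\]
This is measurable with respect to $\mathcal F_{i-1}$, the $\sigma$-field generated by the first $i-1$ places of the ordering. For $N$ draws with replacement from the data, the Kolmogorov distance to the empirical distribution of all the data exceeds $u$ with probability at most $2e^{-2Nu^2}$ \citep{massart}. Its mean is thus at most $\{\pi/(2N)\}^{1/2}$. Sampling without replacement does not increase the mean of a convex function of a vector-valued sample sum \citep[Proposition A.1.9]{vdvw}, so the same bound on the mean applies here. Acceptance regions are intervals in the observation, and hence
\begin{equation}\label{eq:dkw}
\sum_iE\delta_i\le1+4\sum_{N=1}^k\Big(\frac{\pi}{2N}\Big)^{1/2}\le12k^{1/2}.
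\end{equation}

Given $\mathcal F_{i-1}$, the observation $y_i$ is uniform over those that remain. Thus
\[
E(X_i\mid\mathcal F_{i-1})=\int_{E_i}\big[\hat H_i^+\{w_0(\theta);\theta\}-\hat H_i^+\{\hat w_i(\theta);\theta\}\big]\dee\theta\ge\int_{E_i}(\hat g_i-2\delta_i).
\]
Also $\hat g_i\ge g-2\delta_i$, and the mean of $\hat g_i$ on $E_i$ is at least its mean on $[-R,R]$. Therefore
\begin{equation}\label{eq:drift}
E(X_i\mid\mathcal F_{i-1})\ge|E_i|(\mu-4\delta_i).
\end{equation}

\emph{Time spent with little capital.} Put $B^\star=2R/\kappa$, and let $T$ count the steps with $B_{i-1}<B^\star$. At those steps $|E_i|\ge\kappa B_{i-1}/2$, and at all others $|E_i|=2R$. Let $\Psi(B)=\log\{B/(B+B^\star)\}$. Then $\Psi<0$, $0<\Psi'(B)\le1/B$ and $\Psi''(B)\ge-1/B^2$. For $B<B^\star$ we also have $\Psi'(B)\ge1/(2B)$. Taylor's theorem gives
\[
\Psi(B_i)-\Psi(B_{i-1})\ge\Psi'(B_{i-1})X_i-2\kappa^2,
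\]
and with \eqref{eq:drift} we obtain
\[
E\{\Psi(B_i)-\Psi(B_{i-1})\mid\mathcal F_{i-1}\}\ge\frac{\kappa\mu}4\mathbf 1(B_{i-1}<B^\star)-4\kappa\delta_i-2\kappa^2 .
\]
Since $\Lambda\ge1$, we have $B^\star\le2Rk^{1/2}$ and $-\Psi(B_0)=\log(1+B^\star/\varepsilon)\le\Lambda$. Summing over $i$ yields
\[
\mu ET\le4\Lambda/\kappa+8k\kappa+16\sum_iE\delta_i\le204(\Lambda k)^{1/2}.
\]
By \eqref{eq:drift}, the left side of \eqref{eq:goal} is at most $2R\mu ET+8R\sum_iE\delta_i$. Together with \eqref{eq:dkw}, this proves \eqref{eq:goal} with $C=504$. \qed

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

\subsection{Preliminaries}

Since $P(\theta)\ge P(0)=2\Phi(-t)$, an observation $Y$ from $f(\cdot;\theta)$ satisfies
\begin{equation}\label{eq:tail}
\pr(|Y-\theta|\ge t+u)\le\Phi(-t-u)/\Phi(-t)\le e^{-u^2/2},\qquad u\ge0 .
\end{equation}
Define $h>0$, $d$ and $D$ by
\[
2h=\min\{1-\alpha,\ \alpha\inf w_0,\ \alpha(1-\sup w_0)\},\qquad d=\{2\log(1/h)\}^{1/2},\qquad D=t+d .
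\]
Consider spending functions of the form $\alpha w=\alpha w_0+\phi(z)\gamma$ with $|\phi(z)\gamma|\le h$. With $G_x(\theta)=F(x;\theta)-\alpha w_0(\theta)$, their sets are
\[
C_w(x)=\{\theta:0<G_x(\theta)-\phi(z)\gamma(\theta)<1-\alpha\}.
\]
Membership implies $h<F(x;\theta)<1-h$, so $C_w(x)\subset(x-D,x+D)$ by \eqref{eq:tail}. In particular $L_0\le2D$. Call $s(x)=L_0(x)-|C_w(x)|$ the saving of the perturbation $\gamma$. The savings of perturbations with disjoint supports add exactly.

We need an expansion of $s(x)$ for large $|x|$. When $x,\theta>t$, we have $1-F(x;\theta)=\Phi(\theta-x)/P(\theta)$, with $1-P(\theta)\le\Phi(t-\theta)$ and $|P'(\theta)|\le\phi(\theta-t)$. The left tail is symmetric. Hence, in the $C^1$ norm on $\xi\in[-d,d]$ and for $|x|>D$,
\begin{equation}\label{eq:gauss}
F(x;x+\xi)=\Phi(-\xi)+O\big(e^{-(|x|-D)^2/2}\big).
\end{equation}
By Condition~\ref{cond}, in the same norm,
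\begin{equation}\label{eq:G}
G_x(x+\xi)=\Phi(-\xi)-\alpha/2-\phi(z)\gamma_0(x)+o(1/|x|).
\end{equation}
Because $F$ decreases in $\theta$ and $\Phi(-d)\le h/2$, all the sets above lie in $(x-d,x+d)$ for large $|x|$.

Suppose that $\gamma$ has Lipschitz constant $\ell$ on $[x-d,x+d]$, and that $\omega=\ell+\sup|\gamma|$, the supremum being over that interval, is small. Then $G_x$ and $G_x-\phi(z)\gamma$ decrease there with slopes bounded away from zero, so both sets are intervals. By \eqref{eq:G}, the baseline endpoints are $x\pm z-\gamma_0(x)+o(1/|x|)$, and the perturbation moves each by $O(\omega)$. Between an old endpoint and the corresponding new one,
\[
-G_x'=\phi(z)\{1\pm z\gamma_0(x)+o(1/|x|)+O(\omega)\},\qquad \gamma=\gamma(x\pm z)+O\{\ell(\omega+1/|x|)\}.
\]
The change in $G_x$ between these endpoints equals $\phi(z)\gamma$ evaluated at the new one. The mean value theorem therefore gives
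\begin{equation}\label{eq:expand}
\begin{split}
s(x)={}&\gamma(x+z)-\gamma(x-z)-z\gamma_0(x)\{\gamma(x+z)+\gamma(x-z)\}\\
&+O(\omega^2+\ell/|x|)+\omega\,o(1/|x|),
\end{split}
\end{equation}
uniformly over such $\gamma$.

\subsection{Shortening the baseline on a given range}

\begin{lemma}\label{lem:range}
Under Condition~\ref{cond}, there are constants $c\in(0,1]$, $C_1$ and $r_0\ge\max(1,D)$ such that, for each $r\ge r_0$, some spending function $w_r$ with $\alpha|w_r-w_0|\le h$ has a saving $s_r$ satisfying
\[
s_r(x)\ge cr^{-2}\ \ (|x|\le r),\qquad s_r(x)\ge-C_1r^{-2}\ \ (r<|x|<4r),\qquad s_r(x)=0\ \ (|x|\ge4r).
\]
For the equal-tailed baseline, $c$ and $C_1$ depend only on $\alpha$, and $\log r_0=O\{(1+t)^2\}$ for fixed $\alpha$.
\end{lemma}

\begin{proof}
Choose $0<\beta<p<1$ with $\theta\gamma_0(\theta)\le\beta$ for large $|\theta|$. Define $\delta\in(0,z)$ by $\Phi(\delta-z)-\alpha/2=h/4$, and put $3c_1=\min\{p\delta,2z(p-\beta)\}$. We shall fix a large $A$ and a small $b>0$, and then $r_0\ge A+D$. Let $\eta=br^{-1-p}$ and $A'=A-z+\delta$. We perturb $w_0$ separately on $|\theta|\ge A$ and on $|\theta|<A$.

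\emph{The outer perturbation.} Let $V(\theta)=\operatorname{sign}(\theta)(|\theta|^p-A^p)_+$. Take $\gamma=\eta V$ on $|\theta|\le2r$, take $\gamma=0$ on $|\theta|\ge3r$, and interpolate linearly in between. Then $|\gamma|\le2b/r$, so $|\phi(z)\gamma|\le h$ for small $b$.

Let $A'\le x\le r$. Here $\ell=O(\eta x^{p-1})$ and $\omega=O(\eta x^p)$. Since $\eta x^{1+p}\le b$, the remainder in \eqref{eq:expand} is $\eta x^{p-1}\{O(b)+o(1)\}$, where $o(1)$ is uniform in $x$ as $A\to\infty$. The main term is at least
\[
\eta\big[p(x+z)^{p-1}\min(2z,x+z-A)-2z\beta V(x+z)/x\big].
\]
For $x\ge A+z$, the bracket is at least $\{2z(p-\beta)-o(1)\}x^{p-1}$. For $x<A+z$, we have $V(x+z)=O(x^{p-1})$, and the bracket is at least $\{p\delta-o(1)\}x^{p-1}$. The same argument applies to negative $x$. So for large $A$ and small $b$, the outer saving is at least
\begin{equation}\label{eq:outer}
2c_1\eta|x|^{p-1}\qquad(A'\le|x|\le r).
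\end{equation}

For $r<|x|<4r$, we have $\ell=O(r^{-2})$ and $\omega=O(r^{-1})$, so the saving is $O(r^{-2})$ by \eqref{eq:expand}. For $|x|\ge4r$ it is zero, because $r\ge D$.

For $|x|\le A'$ the outer saving is nonnegative. Indeed, $G_\theta(\theta)\to(1-\alpha)/2$ as $|\theta|\to\infty$. A point $\theta\ge A$ can enter the set only if $G_x(\theta)\ge1-\alpha$, whereas $G_x(\theta)\le G_\theta(\theta)<1-\alpha$. A point $\theta\le-A$ can enter only if $G_x(\theta)\le0$, whereas $G_x(\theta)\ge G_\theta(\theta)>0$.

\emph{The inner perturbation.} We now pass part of the saving \eqref{eq:outer} to $[-A',A']$. For large $A$ and $|x|\le A'$, monotonicity in $x$ and \eqref{eq:G} give
\[
G_x(A)\le G_{A'}(A)\le3h/8,\qquad G_x(-A)\ge G_{-A}(-A)\ge5h/8 .
\]
The function $G$ is jointly continuous on $\R^2$. Choose $\varrho\in(0,1]$ so that it changes by less than $h/8$ when each argument moves by at most $\varrho$ within $[-A-1,A+1]^2$. Take $x_1<\dots<x_N$ in $[-A',A']$, with $N\le2A/\varrho+1$, so that the intervals $U_j=[x_j-\varrho,x_j+\varrho]$ cover $[-A',A']$. Let $\tau_j$ be the smallest root of $G_{x_j}(\tau_j)=h/2$ in $[-A,A]$. The last display and the choice of $\varrho$ force $|\tau_j|<A-\varrho$.

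Put $\sigma=c_1\eta(A+D)^{p-1}$, and take $b$ small enough that $c_1b\le1$. If $r\ge N/\varrho$, then $\sigma\le\varrho/N$. Each interval $[\tau_j-\varrho,\tau_j)$ contains $N$ points of the lattice $(\varrho/N)\mathbb Z$, so we may pick distinct lattice points, one for each $j$. With these as left endpoints, form half-open intervals $W_j$ of length $2^{j-1-N}\sigma$. They are disjoint, and $W_j\subset[\tau_j-\varrho,\tau_j+\varrho]\subset(-A,A)$. Set $\phi(z)\gamma=h$ on their union.

Let $x\in U_j$. On $W_j$ we have $0<G_x<h$, so all of $W_j$ leaves the set. For $l>j$, on $W_l$ we have $G_x\le G_{x_l+\varrho}<h$, so no point of $W_l$ enters. The inner saving at $x$ is therefore at least
\[
|W_j|-\sum_{l<j}|W_l|=2^{-N}\sigma .
\]
At any other $x$ it is at least $-\sigma$, and it is zero when $|x|\ge A+D$.

\emph{Adding the two.} For $A'\le|x|\le r$, the total saving is at least $c_1\eta|x|^{p-1}\ge c_1br^{-2}$. For $|x|\le A'$ it is at least $2^{-N}\sigma$, which is at least $c_1br^{-2}$ once $r\ge2^{N/(1-p)}(A+D)$. The lemma follows with $c=c_1b$ and
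\[
r_0=\max\{N/\varrho,\ 2^{N/(1-p)}(A+D)\}.
\]

\emph{The equal-tailed baseline.} Take $\beta=1/4$ and $p=1/2$. Then $h$, $d$, $\delta$ and $c_1$ depend only on $\alpha$. The remainder in \eqref{eq:G} is that of \eqref{eq:gauss}, which is $O(e^{-x^2/8})$ on $|x|\ge2D$, uniformly in $t$. So we may take $A$ to be a multiple of $1+t$, with the multiple, $b$ and $C_1$ depending only on $\alpha$.

The inequality $\phi(u)/\Phi(-u)\le1+u$ for $u\ge0$ gives $f(x;\theta)\le1+t$ when $|\theta|<t$. When $|\theta|\ge t$, the same bound follows from $P(\theta)\ge1/2$. Also, by \eqref{eq:tail},
\[
|\partial_\theta F(x;\theta)|=|\operatorname{cov}\{\mathbf 1(Y\le x),Y\}|\le E|Y-\theta|\le t+2 .
\]
We may thus take $\varrho=h/\{32(1+t)\}$. Then $N$ and $\log r_0$ are $O\{(1+t)^2\}$. With an equally spaced grid, and the smallest available lattice point at each choice, the construction is Borel in $(r,t)$.
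\end{proof}

\subsection{The procedure}

Let $k_0=\lceil2+16C_1/c\rceil$, and put the observations in a uniformly random order. For $i\le k_0$, report $C_i=C_{w_{r_i}}(y_i)$, where
\[
r_i=\max\Big(r_0,\max_{j\le k_0,\,j\ne i}|y_j|\Big).
\]
These sets are valid because $r_i$ does not involve $y_i$. Put $r=\max(r_0,\max_{j\le k_0}|y_j|)$. With at most one exception, each $i\le k_0$ has $r_i=r$, and so saves at least $cr^{-2}$. An exceptional index has $|y_i|=r>r_i$. Its saving is zero if $r\ge4r_i$, and is at least $-C_1r_i^{-2}\ge-16C_1r^{-2}$ otherwise. The first $k_0$ sets therefore save at least
\[
\{(k_0-1)c-16C_1\}r^{-2}\ge cr^{-2}.
\]
Apply Theorem~\ref{thm:small} to the remaining observations, if there are any, with $\varepsilon=cr^{-2}$ and $R=k^{1/4}+D$. This $\varepsilon$ depends only on the first block, so the whole procedure is valid, and (a) follows.

For (b), condition on the first block, which leaves the rest in uniformly random order. With probability at most $k_0\nu(y)$, the block contains some $|y_j|>k^{1/4}$. In that case the total length is at most $2Dk$, by (a).

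Otherwise $\varepsilon\ge cr_0^{-2}k^{-1/2}$, so $\log(3Rk/\varepsilon)=O\{\log(r_0k)\}$. The first block has total length at most $2Dk_0$. The least total length in hindsight for the remaining observations is at most $k\hat L(y)$. Finally, $C_0(y_i)\subset[-R,R]$ whenever $|y_i|\le k^{1/4}$. By Theorem~\ref{thm:small}, the expected total length in this case is at most
\[
2Dk_0+k\hat L(y)+O\big[R\{k\log(r_0k)\}^{1/2}\big]+2Dk\nu(y).
\]
This proves (b), with $C$ depending only on $c$ and $k_0$.

Under any prior, $E\nu(y)=\pr(|y_1|>k^{1/4})\to0$. Part (c) follows by taking expectations in (b) and using both assertions of Lemma~\ref{lem:oracle}. \qed

\section{Proof of Theorem~\ref{thm:price}}
\label{app:price}

\subsection{Proof of part (b)}

Choose $q\in\mathcal Q$ and $\rho'$ with $\int m\log(m/q)<\rho'<\rho$. By \eqref{eq:tail}, the equal-tailed intervals have bounded length, so $\int qL_0=L^\star(q)<\infty$. Lemma~\ref{lem:oracle} now gives $E_q\Delta\le0$. The variable $1+e^{\rho k}\Delta$ is thus nonnegative with mean at most one under $q$. For $u>0$, Markov's inequality gives $\pr_q(\Delta>u)\le e^{-\rho k}/u$. Changing measure,
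\[
\pr_m(\Delta>u)\le\frac{e^{(\rho'-\rho)k}}u+\pr_m\Big\{\sum_i\log\frac{m(y_i)}{q(y_i)}>\rho'k\Big\}\to0
\]
by the law of large numbers. As $\Delta\ge-e^{-\rho k}$, we have $\Delta\to0$ in probability. Finally, $-1\le\Delta/k\le k^{-1}\sum_iL_0(y_i)$, and these averages are uniformly integrable. Hence $E_m\Delta/k\to0$. \qed

\subsection{A bet with the optimal growth rate}

Write $a_0$ for the baseline rule. Let $\mathcal S$ consist of the functions $\lambda(L_0-L_a)$, where $\lambda\ge0$ and $a$ is a rule that agrees with $a_0$ for $\theta$ outside a bounded set. Mixtures of rules are rules, so $\mathcal S$ is a convex cone of bounded functions on $S$. The method of the next proof is familiar from utility maximization \citep{csw}.

\begin{lemma}\label{lem:dual}
If $\rho<K(m)$, some $s\in\mathcal S$ has $\inf s>-1$ and $\int m\log(1+s)>\rho$.
\end{lemma}

\begin{proof}
It is enough to obtain $\essinf s>-1$, since a rule may be reset to $a_0$ on a null set of observations. Suppose that there is no such $s$. Then $1+\mathcal S$ is disjoint from
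\[
\mathcal U=\Big\{v\in L^\infty(S):\essinf v>0,\ \int m\log v>\rho\Big\},
\]
which is nonempty, open and convex. By the Hahn--Banach theorem, some continuous linear functional $\psi$ has $\psi(1+s)<\psi(v)$ for all $s\in\mathcal S$ and $v\in\mathcal U$. Since $\mathcal S$ is a cone, $\psi\le0$ on $\mathcal S$. Since $\mathcal U$ is stable under adding nonnegative functions, $\psi$ is positive. It is nonzero, so we may scale it to have $\psi(1)=1$. Then $\psi>1$ on $\mathcal U$.

The density $m$ is positive on $S$. By the decomposition theorem of \citet{yosida}, $\psi(v)=\int qv+\psi_1(v)$, where $q\ge0$ is integrable and $\psi_1$ is positive and purely finitely additive. The latter property provides sets $N_j$ with $\int_{N_j}m\to0$ such that $\psi_1(v)=0$ whenever $v$ vanishes on $N_j$. By absolute continuity, the integrals of $q$ and of each $f(\cdot;\theta)$ over $N_j$ also tend to zero. Note that $\int q\le1$.

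\emph{The divergence from $m$ to $q$.} Let $v\in\mathcal U$ and $u>0$. The function equal to $u$ on $N_j$ and to $v$ elsewhere lies in $\mathcal U$ for large $j$. Applying $\psi$ and letting $j\to\infty$ gives $\int qv+u\psi_1(1)\ge1$. Hence $\int qv\ge1$ on $\mathcal U$. In particular $q\ne0$, and $\bar q=q/\int q$ is a density with $\bar q\ge q$. Rescaling shows that every bounded $v$ with $\essinf v>0$ satisfies
\[
\int m\log v-\log\int\bar qv\le\rho .
\]
By the Donsker--Varadhan formula, the supremum of the left side is $\int m\log(m/\bar q)$. This divergence is therefore at most $\rho$.

\emph{Optimality of the baseline under $\bar q$.} Let $a$ be a rule that agrees with $a_0$ for $\theta$ outside a bounded set. Let $e^+$ and $e^-$ be the positive and negative parts of $a_0-a$, and put
\[
M_j^\pm(\theta)=\int_{S\setminus N_j}e^\pm(\theta,x)f(x;\theta)\dee x,\qquad u_j^\pm=\frac{\min(M_j^+,M_j^-)}{M_j^\pm},
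\]
with $0/0=0$. Define
\[
a_j=a_0-\mathbf 1(x\notin N_j)(u_j^+e^+-u_j^-e^-).
\]
This function lies between $a_0$ and $a$ and satisfies the coverage equation, so it is a rule. Its saving $L_0-L_{a_j}$ belongs to $\mathcal S$ and vanishes on $N_j$. Hence
\[
\int q(L_0-L_{a_j})=\psi(L_0-L_{a_j})\le0 .
\]
For each $\theta$, the numbers $M_j^+$ and $M_j^-$ have a common limit, because $a$ and $a_0$ have the same coverage. If the limit is positive, then $u_j^\pm\to1$. If it is zero, then $e^\pm(\theta,\cdot)=0$ almost everywhere. Dominated convergence now gives $\int q(L_0-L_a)\le0$.

Given an arbitrary rule $a$, apply this to the rule that follows $a$ for $|\theta|\le R$ and $a_0$ elsewhere. We get $\int_{-R}^R\int a_0q\dee x\dee\theta\le\int qL_a$. Letting $R\to\infty$ shows that $\bar q\in\mathcal Q$. Thus $K(m)\le\rho$, a contradiction.
\end{proof}

\subsection{Proof of part (a)}

Take $s=\lambda(L_0-L_a)$ from Lemma~\ref{lem:dual}. Fix an integer $J$ with
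\begin{equation}\label{eq:growth}
(1-1/J)\int m\log(1+s)>\rho .
\end{equation}
We may assume that $k$ is large, reporting the baseline otherwise. Divide the indices into $J$ blocks whose sizes differ by at most one. At each index we report a random choice among several sets, with probabilities assigned by $J$ accounts.

Account $j$ starts with capital $B=e^{-\rho k}/J$ and visits the indices outside block $j$ in increasing order. As long as $B<1/k$, it assigns probability $\lambda B$ to the rule $a$ at the current index $i$, and then replaces $B$ by $B\{1+s(y_i)\}$. If the capital reaches $1/k$, the account stops betting and \emph{succeeds}. It then runs the procedure of Theorem~\ref{thm:small} on block $j$, with $\varepsilon=1/k$ and $R=k^{1/4}$, and assigns probability $1-J\lambda/k$ to each resulting set.

The probabilities assigned at any index sum to at most one, and the remainder goes to the baseline. At index $i$, neither these probabilities nor the rules that they weight depend on $y_i$. The procedure is therefore valid.

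The saving $\Delta$ is the sum of the contributions of the accounts. A bet at index $i$ contributes $\lambda B\{L_0(y_i)-L_a(y_i)\}=Bs(y_i)$, which is exactly the change in capital. The capital stays positive. A successful account holds at least $1/k$, and it loses at most $1/k$ on its own block. Each account thus contributes at least $-e^{-\rho k}/J$, so the premium is at most $e^{-\rho k}$.

Under $m$, each account succeeds with probability tending to one, by \eqref{eq:growth} and the law of large numbers. Its success is independent of the data in its own block. By Theorem~\ref{thm:small}, Lemma~\ref{lem:oracle} and the assumption $\int mL_0<\infty$, the expected saving per index in that block is at least $\int mL_0-L^\star(m)-o(1)$. The bets lose at most $e^{-\rho k}$ in total. The expected average length is hence at most $L^\star(m)+o(1)$, and Lemma~\ref{lem:oracle} gives the matching lower bound. \qed

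\end{document}
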